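\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\twd}{{\sf twd}}
\title{\Large\bf Computing Rawlsian welfare for two types of goods and minimum deficit for identical goods with entitlements and concave utility functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Suppose that $m$ identical indivisible goods are divided among $n$ agents with different entitlements. Zaker computes a weighted maximin allocation in time $\bigO(mn\log n)$ and, for concave utilities, an allocation of minimum total weighted deficit in time $\bigO(n^2m^2)$. We extend the first result to two types of goods with increasing concave utilities, with running time $\bigO(n\log^4 m)$. In time $\bigO(n^2\log^4 m)$ the allocation can also be made Pareto optimal and weighted equitable up to any item. We improve the second result to $\bigO(nm\log(nm))$ for arbitrary entitlements and to $\bigO(nm+n^2)$ for equal entitlements. For $n\geq3$ and $m\geq 2n$ we prove that $\Omega(nm)$ utility evaluations are necessary, so the latter bound is optimal and the former is optimal up to a logarithmic factor. If $m$ is written in binary, minimizing the deficit is NP-hard even for additive utilities and equal entitlements. Running times count arithmetic operations and utility evaluations.
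\end{abstract}

\section{Introduction and related literature}

Many problems of fair division involve a large number of goods of very few types. Seats in a parliament form one type. Processor cores and memory blocks, or doses of two vaccines, form two. The agents may have unequal claims, and a further copy of a good is usually worth less to an agent who already has many.

We use the model of Zaker \cite{Z} and write $[n]=\{1,\ldots,n\}$. A $(k;F,W)$-scenario has agents $A_1,\ldots,A_n$ with positive entitlements $W=(w_1,\ldots,w_n)$, and $m_j$ identical goods of type $j$ for each $j\in[k]$. As in the last proposition of \cite{Z}, an agent has one entitlement for the whole scenario. Put $\mathfrak{m}=(m_1,\ldots,m_k)$ and $m=\sum_j m_j\geq2$. A bundle is a vector $(x_1,\ldots,x_k)$ of non-negative integers, and its utility for $A_i$ is $u_i(x_1,\ldots,x_k)=\sum_j f_{ij}(x_j)$. Each function in $F=[f_{ij}]$ is strictly increasing on the non-negative integers and vanishes at $0$. It is \emph{concave} if $f_{ij}(t+1)-f_{ij}(t)$ is non-increasing in $t$. For $k=1$ we write $f_i$ for $f_{i1}$. An allocation is a list of $n$ bundles with sum $\mathfrak{m}$. An arithmetic operation, a comparison and an evaluation of some $f_{ij}$ each take one time step.

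There are two theorems in \cite{Z}, both for $k=1$. The first finds a weighted maximin allocation in time $\bigO(mn\log n)$, and it is complemented by Leximin and equitability guarantees. The second assumes concavity and minimizes the total weighted deficit, a measure of the compensation needed for equitability, in time $\bigO(n^2m^2)$.

{\bf Outline of the results.} Definitions and earlier work occupy the remainder of this section. Theorem \ref{two} finds a weighted maximin allocation of \emph{two} types of goods with concave utilities in time $\bigO(n\log^4m)$. In time $\bigO(n^2\log^4m)$ it finds one that is also WEQX and PO. This allocation is weighted Leximin if $m\geq n$ and the scenario is tie-free. Proposition \ref{limits} shows that concavity cannot be dropped. For one type and concave utilities, Theorem \ref{upper} minimizes the total weighted deficit in time $\bigO(nm\log(nm))$, and in time $\bigO(nm+n^2)$ if the entitlements are equal. Theorem \ref{lower} gives a lower bound of $\Omega(nm)$ for $n\geq3$ and $m\geq2n$. Theorem \ref{hard} proves NP-hardness for additive utilities when $m$ is given in binary.

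\begin{defin}
Let $z=(z_1,\ldots,z_n)$ be an allocation, and call $u_i(z_i)/w_i$ the relative utility of $A_i$. Then $z$ is

weighted maximin (or Rawlsian) if it maximizes the least relative utility;

weighted Leximin if it lexicographically maximizes the non-decreasingly sorted vector of relative utilities;

WEQX (weighted equitable up to any item) if $u_i(z_i)/w_i\geq u_j(z_j-e)/w_j$ for all $i,j$ and every standard unit vector $e\leq z_j$;

PO (Pareto optimal) if no allocation is better for some agent and worse for none.

A scenario is tie-free if $u_i(y)/w_i\neq u_j(y')/w_j$ for all $i\neq j$ and all non-empty bundles $y,y'\leq\mathfrak{m}$.
\end{defin}

\begin{defin}[\cite{Z}]
Let $x=(x_1,\ldots,x_n)$ be an allocation for a $(1;F,W)$-scenario $S$. An agent $A_p$ of largest relative utility is a pivot of $x$. The total weighted deficit of $x$ with respect to this pivot is
$$\twd_p(x)=\sum_{i=1}^n\big(w_if_p(x_p)-w_pf_i(x_i)\big).$$
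Let $\Psi_p(S,W)$ be the minimum of $\twd_p(x)$ over the allocations having $A_p$ as a pivot, and let $\Psi(S,W)=\min_p\Psi_p(S,W)$.
\end{defin}

Equal entitlements are normalized to $1$. The deficit is then $\twd(x)=n\max_if_i(x_i)-\sum_if_i(x_i)$, and we denote its minimum by $\Psi(S)$.

For one type, the maximin problem is a selection problem in sorted lists, studied by Galil and Megiddo \cite{GM} and by Frederickson and Johnson \cite{FJ}. The bound in the first theorem of \cite{Z} can therefore be lowered to $\bigO(n\log m)$ by classical means, with no concavity assumption. We recall this in Lemma \ref{select} and claim no novelty for it. For two types and \emph{additive} utilities, maximin allocations are computable in polynomial time, with binary multiplicities, by the scheduling methods of McCormick, Smallwood and Spieksma \cite{MSS}. Nguyen and Elbassioni \cite{NE} give a direct proof through integer hulls and show that the problem is NP-hard for three types. These are the closest results to Theorem \ref{two}, and the fact that a convex relaxation can be rounded without loss for two types comes from them. In that setting the acceptable bundles of an agent are described by one linear inequality. Here they are bounded by a curve known only through evaluations, so we search over prices and construct no hulls. Freeman et al.\ \cite{FSVX} obtain EQX and PO from Leximin allocations for positive additive utilities. Davidiuk et al.\ \cite{DDIS} prove the existence of allocations that are PO and envy-free up to any item for two types of goods.

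Equitability through payments is studied by Aziz \cite{A} and by Wang and Wei \cite{WW}. For identical goods, Katoh, Ibaraki and Mine \cite{KIM} minimize the largest difference between two utilities in time polynomial in $n$ and $\log m$. Theorems \ref{lower} and \ref{hard} show that the total deficit behaves differently. We know of no earlier improvement of the bound $\bigO(n^2m^2)$.

\section{Rawlsian and Leximin welfare for two types}

We put prices on the two types and divide the value of the supply among the agents, which is a problem with one type. Each agent buys a best bundle with its share. The purchases need not match the supply, but we show that the purchases at two suitable neighboring prices can be combined into an optimal allocation.

The method applies to a wider class of utilities. Call $u_i$ \emph{jointly concave} if it is the restriction to bundles of a concave function on the non-negative quadrant which vanishes at the origin and is strictly increasing in each variable. If $f_{i1}$ and $f_{i2}$ are concave, then piecewise linear interpolation shows that $u_i$ is jointly concave. A \emph{demand query} specifies an agent $A_i$, positive integer prices $p,q$ and an integer budget $c\geq0$. It returns a bundle $(x,y)$ maximizing $u_i$ subject to $px+qy\leq c$.

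\begin{lemma}[\cite{FJ}]\label{select}
Let $C\geq2$ and let $v_1,\ldots,v_n$ be non-decreasing maps from $\{0,\ldots,C\}$ to a totally ordered set. Non-negative integers $c_1,\ldots,c_n$ with sum $C$ which maximize $\min_iv_i(c_i)$ can be found with $\bigO(n\log C)$ evaluations and other operations.
\end{lemma}

\begin{proof}
Order the triples $(v_i(t),i,t)$ lexicographically. They form $n$ sorted lists, and the selection algorithm of \cite{FJ} finds the $C$-th smallest triple within the stated bound. A binary search in each list gives the number $c_i$ of its triples among the first $C$. Let $\lambda=v_j(c_j)=\min_iv_i(c_i)$. The first $C$ triples have values at most $\lambda$. A vector $c'$ with $\min_iv_i(c'_i)>\lambda$ must therefore have $c'_i\geq c_i$ for all $i$ and $c'_j>c_j$, so its sum exceeds $C$.
\end{proof}

The next lemma uses a theorem of Eisenbrand and Laue \cite{EL}: an integer linear program with two variables, a constant number of constraints and $b$-bit coefficients can be solved with $\bigO(b)$ arithmetic operations.

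\begin{lemma}\label{demand}
If $u(x,y)=f(x)+g(y)$ with $f$ and $g$ increasing and concave, then a demand query for $u$ can be answered in time $\bigO(\log^2(p+q+c))$.
\end{lemma}

\begin{proof}
Interpolate $f$ and $g$ piecewise linearly. On the real segment $px+qy=c$, $x,y\geq0$, the function $u$ is concave and piecewise linear. Each end and each breakpoint has an integer coordinate, so two binary searches find a maximizer $(\xi,\eta)$ on the segment. Every bundle is at most $(\lfloor\xi\rfloor,\lfloor\eta\rfloor)$, or has $x\geq\lceil\xi\rceil$, or has $y\geq\lceil\eta\rceil$. By symmetry it suffices to optimize over $x_0\leq x\leq c/p$, where $x_0=\lceil\xi\rceil$.

Put $Y(x)=(c-px)/q$ and $r(x)=(c-px)\bmod q$. The best affordable bundle with first coordinate $x$ has utility $\varphi(x)=f(x)+g(Y(x)-r(x)/q)$. Suppose that $x_0\leq x'<x\leq c/p$ and $r(x')\leq r(x)$, and put $\rho=r(x)/q$. Then
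$$g(Y(x')-\rho)-g(Y(x)-\rho)\geq g(Y(x'))-g(Y(x))\geq f(x)-f(x').$$
The first inequality is the concavity of $g$. The second holds because $u$ is non-increasing along the segment to the right of $\xi$. Hence $\varphi(x')\geq f(x')+g(Y(x')-\rho)\geq\varphi(x)$. So we need only examine the \emph{records}, that is, the integers $x\geq x_0$ such that $r(x)<r(x')$ whenever $x_0\leq x'<x$.

Let $x$ be a record and $s=r(x)$. We have $r(x+d)<s$ if and only if $1\leq(pd\bmod q)\leq s$. The least such $d\geq1$ is found by minimizing $d$ over integers $d\geq1$ and $e$ with $1\leq pd-qe\leq s$. If there is none, $x$ is the last record. Otherwise put $\delta=pd\bmod q$. The same $d$ remains the least choice as long as the current remainder is at least $\delta$. Thus the next records are $x+jd$ for $1\leq j\leq\lfloor s/\delta\rfloor$, and the last of them has remainder $s\bmod\delta<s/2$.

It follows that the records form $\bigO(\log(q+1))$ arithmetic progressions. Along each of them both coordinates of the bundle are affine in $j$, so $\varphi$ is concave in $j$. We truncate each progression at $c/p$ and maximize $\varphi$ on it by binary search.
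\end{proof}

The rounding step is a Shapley--Folkman type argument; compare \cite{MSS,NE}.

\begin{lemma}\label{round}
Let the utilities be jointly concave. Suppose we are given bundles $y_i,y'_i$ and numbers $\theta_i\in[0,1]$ with $\sum_i(\theta_iy_i+(1-\theta_i)y'_i)\leq\mathfrak{m}$. In time $\bigO(n)$ one can find an allocation $z$ with $u_i(z_i)\geq\min\{u_i(y_i),u_i(y'_i)\}$ for every $i$.
\end{lemma}

\begin{proof}
Suppose that $\theta_i,\theta_j\in(0,1)$ with $i\neq j$. Some non-zero direction of change of $(\theta_i,\theta_j)$ keeps the first coordinate of the sum fixed. Choose its sign so that the second coordinate does not increase, and move until $\theta_i$ or $\theta_j$ reaches $0$ or $1$. After fewer than $n$ moves there is an index $j$ such that $\theta_i\in\{0,1\}$ for all $i\neq j$. Give each such $A_i$ the bundle $\theta_iy_i+(1-\theta_i)y'_i$, and give all remaining goods to $A_j$. Then $z_j$ is an integer vector and $z_j\geq\theta_jy_j+(1-\theta_j)y'_j$. Monotonicity and concavity give the assertion for $A_j$.
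\end{proof}

Let $\sigma_1,\ldots,\sigma_n$ be non-decreasing maps from $\mathbb{R}$ to a totally ordered set, each computable in constant time. The \emph{score} of a list of bundles $z$ is $\min_i\sigma_i(u_i(z_i))$.

\begin{prop}\label{score}
For two types of goods and jointly concave utilities, an allocation of maximum score can be found with $\bigO(n\log^2m)$ demand queries and other operations.
\end{prop}

\begin{proof}
Let $\lambda$ be the maximum score of an allocation and let $Q=4(m+1)^3$. For $p\in[Q-1]$ use the prices $p$ and $q=Q-p$, and put $C=pm_1+qm_2$. Let $v_i(c)$ be the value of $\sigma_i\circ u_i$ at the bundle demanded by $A_i$ with budget $c$. This is non-decreasing in $c$. Divide $C$ by Lemma \ref{select}. Let $y(p)$ be the list of bundles demanded with the resulting budgets, and let $(X(p),Y(p))$ be their sum. The bundles of an optimal allocation have total cost $C$, so $y(p)$ has score at least $\lambda$. Moreover,
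\begin{equation}\label{budget}
p(X(p)-m_1)+(Q-p)(Y(p)-m_2)\leq0.
\end{equation}
Thus for each $p$ we have $Y(p)\leq m_2$ or $X(p)\leq m_1$. Since $Q-1>m$, inequality (\ref{budget}) also gives $Y(1)\leq m_2$ and $X(Q-1)\leq m_1$. Bisection therefore finds $p$ with $Y(p)\leq m_2$ and $X(p+1)\leq m_1$; no monotonicity in $p$ is needed.

Case 1. One of $y(p)$ and $y(p+1)$ has sum at most $\mathfrak{m}$.

Adding the unused goods to any of its bundles gives an allocation of score at least $\lambda$.

Case 2. Neither list has sum at most $\mathfrak{m}$.

Write the two sums as $\mathfrak{m}+(\alpha,-\beta)$ and $\mathfrak{m}+(-\alpha',\beta')$, where $\alpha,\beta'\geq1$ and $0\leq\alpha',\beta\leq m$ are integers. By (\ref{budget}),
$$p\alpha\leq q\beta\qquad\text{and}\qquad(q-1)\beta'\leq(p+1)\alpha'.$$
In particular $p\leq qm$ and $q-1\leq(p+1)m$. Hence $q$ and $p+1$ are at least $Q/(m+1)$, and so $p,q-1\geq4m^2$. Multiplying the two displayed inequalities gives
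$$\alpha\beta'\leq\alpha'\beta\Big(1+\frac1{4m^2}\Big)^2<\alpha'\beta+1.$$
By integrality, $\alpha\beta'\leq\alpha'\beta$. For $\theta=\alpha'/(\alpha+\alpha')$ we obtain
$$\theta(\alpha,-\beta)+(1-\theta)(-\alpha',\beta')=\Big(0,\frac{\alpha\beta'-\alpha'\beta}{\alpha+\alpha'}\Big)\leq(0,0).$$
Lemma \ref{round}, applied to $y(p)$ and $y(p+1)$ with every $\theta_i=\theta$, yields an allocation of score at least $\lambda$.

We examine $\bigO(\log m)$ prices. Each takes $\bigO(n\log m)$ queries and operations, because $C\leq Qm$.
\end{proof}

The proof gives the following algorithm.

{\bf Name:} PBA (Price Bisection Allocation)\\
{\bf Input:} Supply $(m_1,m_2)$, jointly concave utilities $u_i$, maps $\sigma_i$\\
{\bf Output:} An allocation of maximum score

1. $a\leftarrow1$, $b\leftarrow4(m+1)^3-1$\\
2. {\bf while} $b-a>1$ {\bf do}\\
3. \qquad $p\leftarrow\lfloor(a+b)/2\rfloor$ and compute $y(p)$\\
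4. \qquad {\bf if} $Y(p)\leq m_2$ {\bf then} $a\leftarrow p$ {\bf else} $b\leftarrow p$\\
5. {\bf end while}\\
6. {\bf if} $y(a)$ or $y(b)$ has sum at most $\mathfrak{m}$ {\bf then} complete it and {\bf return} it\\
7. {\bf else return} the rounding of $y(a)$ and $y(b)$ from Case 2

To obtain further fairness properties we fix one agent at a time. This is the usual approach to lexicographic maximin problems; see \cite{L}.

\begin{thm}\label{two}
Let $S$ be a $(2;F,W)$-scenario in which every function in $F$ is concave.

(i) A weighted maximin allocation can be computed in time $\bigO(n\log^4m)$.

(ii) An allocation which is weighted maximin, WEQX and PO can be computed in time $\bigO(n^2\log^4m)$.

(iii) If $m\geq n$ and $S$ is tie-free, then the allocation in (ii) is weighted Leximin.

The same holds for arbitrary jointly concave utilities, with $\log^2m$ in place of $\log^4m$, if demand queries and evaluations of the $u_i$ take unit time.
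\end{thm}

\begin{proof}
For $(i)$, run PBA with $\sigma_i(t)=t/w_i$ and answer the demand queries by Lemma \ref{demand}.

For $(ii)$, call $(u_i(z_i)/w_i,i)$ the \emph{key} of $A_i$ in $z$, and compare keys lexicographically. We define keys $\kappa_r=(\lambda_r,i_r)$ in rounds $r=1,\ldots,n$. In round $r$ we require that $A_{i_s}$ has key at least $\kappa_s$ for every $s<r$, and we let $\kappa_r$ be the largest possible minimum key of the remaining agents. This is one run of PBA. For a fixed agent $A_{i_s}$, the map $\sigma_{i_s}$ equals $+\infty$ when its requirement is met and $-\infty$ otherwise. For a remaining agent, $\sigma_i(t)=(t/w_i,i)$. The allocation of round $r$ is feasible in round $r+1$, and different agents have different keys. Hence all rounds are feasible and $\kappa_1<\cdots<\kappa_n$. For every $r$, the definition of $\kappa_r$ gives the following.

$(*)$ No allocation gives $A_{i_s}$ a key at least $\kappa_s$ for all $s<r$ and a key greater than $\kappa_r$ for all $s\geq r$.

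Let $z$ be the allocation of round $n$. It gives each $A_{i_r}$ a key at least $\kappa_r$, and by $(*)$ exactly $\kappa_r$. It is weighted maximin by the definition of $\kappa_1$. A Pareto improvement which benefits $A_{i_r}$ would violate $(*)$, so $z$ is PO. Suppose that $u_j(z_j-e)/w_j>\lambda_r$ for some $j$, $r$ and unit vector $e\leq z_j$. Then $j=i_s$ with $s>r$. After the item $e$ is moved from $A_j$ to $A_{i_r}$, both agents have relative utility greater than $\lambda_r$. This violates $(*)$, so $z$ is WEQX.

For $(iii)$, note that $m\geq n$ implies $\lambda_1>0$. Suppose that the sorted vector of an allocation $z'$ begins with $\lambda_1,\ldots,\lambda_{r-1}$ and that its next entry exceeds $\lambda_r$. Since $S$ is tie-free, only $A_{i_s}$ can have relative utility $\lambda_s$. Hence $z'$ violates $(*)$.
\end{proof}

By \cite{NE}, a running time polynomial in the binary input length is impossible for three types unless P $=$ NP. We record two further limits.

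\begin{prop}\label{limits}
(i) Without concavity, finding a maximin allocation of a $(2;F,W)$-scenario requires $\Omega(m)$ evaluations, even for two agents with equal entitlements.

(ii) For two types with binary multiplicities and equal entitlements, finding a Leximin allocation is NP-hard for jointly concave utilities which are minima of three affine functions.
\end{prop}

\begin{proof}
For $(i)$, let $m_1=m_2=r$, $f_{12}(t)=t$ and $f_{21}(t)=f_{22}(t)=t+t/(2r)$. Let $f_{11}(t)=t$, except that $f_{11}(t^*)=t^*+1/2$ for one unknown $t^*\in[r]$. An agent with fewer than $r$ goods has utility less than $r$. So the unique maximin allocation gives $(t^*,r-t^*)$ to $A_1$, and has welfare $r+1/2$. Locating $t^*$ takes $\Omega(r)$ evaluations.

For $(ii)$, it is NP-hard to decide whether exactly $l\geq1$ of the positive integers $c_1,\ldots,c_n$ have sum $T$, where $l\leq n$ and $T\leq\sum_ic_i$. Put $B=\max_ic_i$, $K=B+2$, $m_1=T$ and $m=nB+l$. Let
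$$u_i(x,y)=\min\big\{(B^2+K)(x+y),\ B^2+K(x+y)-|x-c_i(x+y-B)|\big\}.$$
This function is jointly concave. A bundle of $s$ goods has utility at most $B^2+Ks$. For $s=B$ equality means $x=0$, and for $s=B+1$ it means $x=c_i$. Let $v$ be the vector with $n-l$ entries $B^2+KB$ followed by $l$ entries $B^2+K(B+1)$. Suppose the sorted utility vector of an allocation is lexicographically at least $v$. Then every agent has at least $B$ goods, so at least $n-l$ agents have exactly $B$ goods, all of type $2$. Comparison with $v$ now forces $l$ agents to have $B+1$ goods, with $c_i$ goods of type $1$ for each such $A_i$. These $l$ numbers $c_i$ sum to $T$. Conversely, any $l$ numbers with sum $T$ give an allocation with vector $v$.
\end{proof}

The utilities in $(ii)$ are not sums of functions of one variable. For concave $(2;F,W)$-scenarios with ties, we do not know whether a weighted Leximin allocation can be found in time polynomial in $n$ and $\log m$.

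\section{Equitability and the total weighted deficit}

In this section $S$ is a $(1;F,W)$-scenario with concave utilities. For integer utilities and entitlements, $\Psi_p(S,W)$ is the least number of coins of value $1/w_p$ with which all relative utilities can be made equal without paying $A_p$ \cite{Z}. The algorithm of \cite{Z} fixes the pivot and the size of its bundle, and then solves a restricted utilitarian problem greedily. We keep this decomposition, but solve all $nm$ subproblems in one sweep.

A \emph{pair} $(i,t)\in[n]\times[m]$ stands for the $t$-th good of $A_i$. Its \emph{level} is $f_i(t)/w_i$ and its \emph{gain} is $f_i(t)-f_i(t-1)$. The \emph{gain order} lists the pairs by non-increasing gain, with ties broken by smaller $t$ and then by smaller $i$. By concavity, the pairs of each agent appear in it by increasing $t$. Let $E(\lambda)$ be the set of pairs of level at most $\lambda$.

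\begin{lemma}\label{pivot}
Let $(p,t)$ be a pair of level $\lambda$. There is an allocation $x$ with pivot $A_p$ and $x_p=t$ if and only if $|E(\lambda)|\geq m$. In that case the least value of $\twd_p$ over these allocations is
$$\Big(\sum_{i\neq p}w_i\Big)f_p(t)-w_pG(p,t),$$
where $G(p,t)$ is the total gain of the first $m-t$ pairs, in gain order, among the pairs of $E(\lambda)$ not belonging to $A_p$.
\end{lemma}

\begin{proof}
Such allocations correspond to the sets of $m-t$ pairs of $E(\lambda)$ which consist of an initial segment of the pairs of each $A_i$, $i\neq p$. The total gain of the set is $\sum_{i\neq p}f_i(x_i)$. Exactly $t$ pairs of $E(\lambda)$ belong to $A_p$, so enough pairs exist if and only if $|E(\lambda)|\geq m$. The first $m-t$ of them have the largest possible total gain, and they do form initial segments.
\end{proof}

The following estimate, in the spirit of working-set bounds for data structures, removes the logarithmic factor for equal entitlements. A \emph{gap} of a sequence is the distance between two consecutive occurrences of the same symbol.

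\begin{lemma}\label{gaps}
Consider a sequence over $[n]$ in which every symbol occurs at most $m$ times. Suppose that, at each cut between adjacent positions, the symbols which occur after the cut have at most $m$ occurrences in total before it. Then the sum of $\ln g$ over all gaps $g$ is at most $2nm$.
\end{lemma}

\begin{proof}
Let $g_{it}$ be the gap following the $t$-th occurrence of $i$. At each of the $g_{it}$ cuts in this gap, $i$ contributes $t$ to the total in the hypothesis. There are fewer than $nm$ cuts, so $\sum_{i,t}tg_{it}\leq nm^2$. Now sum the inequalities $\ln g_{it}\leq tg_{it}/m+\ln(m/t)$ and use $\sum_{t=1}^m\ln(m/t)=\ln(m^m/m!)\leq m$.
\end{proof}

We also use finger search trees \cite{HM}. They maintain an initially empty sorted list so that deleting the first entry takes amortized time $\bigO(1)$, and inserting an entry which lands in position $r$ takes amortized time $\bigO(\log(r+1))$.

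\begin{thm}\label{upper}
Let $S$ be a $(1;F,W)$-scenario with concave utility functions.

(i) All the values $\Psi_1(S,W),\ldots,\Psi_n(S,W)$, together with an allocation attaining $\Psi(S,W)$, can be computed in total time $\bigO(nm\log(nm))$.

(ii) If the entitlements are equal, an allocation attaining $\Psi(S)$ can be computed in time $\bigO(nm+n^2)$.
\end{thm}

\begin{proof}
To prove $(i)$, build a balanced binary tree whose leaves are the $nm$ pairs in gain order. We mark the pairs by increasing level. Each node stores the number and the total gain of the marked pairs below it. For each agent we keep a private copy of the tree which counts only its own marked pairs. A node of a copy is created when it is first needed, and a missing node represents zero. Marking a pair updates one path in the main tree and one path in a copy.

After marking all pairs of level $\lambda$, and provided that $|E(\lambda)|\geq m$, we compute $G(p,t)$ for each pair $(p,t)$ of that level. We descend simultaneously in the main tree and in the copy of $A_p$. Subtraction gives the number and gain of the marked pairs of the other agents below a node. Initially $m-t$ pairs are required. If the left child has at most the required number, we take all of them, reduce the requirement and go right. Otherwise we go left. At a leaf we take its pair if one is still required. This gives $G(p,t)$ in time $\bigO(\log(nm))$.

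A pivot always holds a good, so Lemma \ref{pivot} yields every $\Psi_p(S,W)$. One more scan of the gain order recovers the allocation for the best pair $(p,t)$.

To prove $(ii)$, process the pairs by increasing level, breaking ties by agent. Maintain the set $K$ of the first $m$ processed pairs in gain order, or of all processed pairs while there are fewer than $m$. It has the form $\{(i,t):t\leq x_i\}$. A \emph{step} adds the next pair to $K$ and, if $|K|=m+1$, drops the last pair of $K$ in gain order. An agent \emph{retires} when one of its pairs is first dropped, and is \emph{active} until then. A dropped pair is preceded in gain order by $m$ processed pairs, and so are all later pairs of the same agent. These would never change $K$, so we skip all unprocessed pairs of retired agents.

After each step with $|K|=m$, record $n\lambda-\sum_if_i(x_i)$, where $\lambda$ is the level of the pair just added. This number is at least $\twd(x)\geq\Psi(S)$. Let $\lambda^*$ be the largest utility in an optimal allocation. After the last step of level at most $\lambda^*$, the set $K$ consists of the first $m$ pairs of $E(\lambda^*)$. Its total gain is at least the total utility of the optimal allocation, so the number recorded is at most $\Psi(S)$. Thus the least recorded number is $\Psi(S)$, and a second run stopped at that step returns an optimal allocation.

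It remains to implement the steps. A list $\mathcal{A}$, sorted in processing order, holds the next pair of each active agent that has one. When an agent retires, its entry stays in $\mathcal{A}$ and is discarded on reaching the front. A list $\mathcal{R}$, sorted in reverse gain order, holds $(j,x_j)$ for each retired $A_j$ with $x_j\geq1$. We also store the last pair, in gain order, among the pairs of $K$ belonging to active agents. This is updated by one comparison per step and is recomputed in time $\bigO(n)$ at each retirement. The pair to be dropped is either this pair or the first entry of $\mathcal{R}$. There are at most $nm$ steps, so everything except the list insertions takes time $\bigO(nm+n^2)$.

{\bf Claim.} The insertions take time $\bigO(nm+n^2)$.

Consider the sequence of the agents whose pairs are added to $K$. Between two steps, the agents which occur later are active and still hold all their added pairs, at most $m$ in total. So Lemma \ref{gaps} applies. Consider next the sequence of the agents whose pairs are dropped. After any step, the agents which have already occurred are retired. They receive nothing more, so they occur at most $m$ further times in total. So Lemma \ref{gaps} applies to the reverse of this sequence.

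The initial entries of $\mathcal{A}$, and the entries of either list which are never used, number $\bigO(n)$ and cost $\bigO(\log(n+1))$ each. Every other entry is inserted at one occurrence of its agent in the corresponding sequence and is used at the next, after a gap $g$. All entries ahead of it leave the list in the meantime. Its position at insertion is therefore at most $g$ in $\mathcal{R}$. In $\mathcal{A}$ it is at most $g+e$, where $e$ is the number of discards during its stay. There are at most $n$ discards, and $\mathcal{A}$ never has more than $n$ entries, so the numbers $e$ sum to at most $n^2$. Since $\ln(g+e)\leq\ln g+e$, Lemma \ref{gaps} proves the claim.
\end{proof}

We now show that a constant fraction of the utility table must be read. The construction has many allocations of almost the same deficit, and changing a single table entry makes one of them better than the original optimum.

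\begin{thm}\label{lower}
Let $m\geq n\geq3$. Every deterministic algorithm which computes $\Psi(S)$ for concave utilities and equal entitlements, and accesses the utilities by evaluations, makes at least $\lfloor(n-1)/2\rfloor(m-n+1)$ evaluations on some scenario. A randomized algorithm with success probability at least $2/3$ needs at least a third of this number in expectation. Both bounds are $\Omega(nm)$ for $m\geq2n$.
\end{thm}

\begin{proof}
Put $N=\lfloor(n-1)/2\rfloor$, $d=n-2N\in\{1,2\}$ and $\rho=n-1\geq2$. For $0\leq k\leq N$ and $j\geq0$ define
$$L_k=\Big(\frac n{n-2}\Big)^k,\qquad\varepsilon_k=\frac1n(4n\rho^m)^{k-N},\qquad r_{k,j}=\varepsilon_k\rho^{-j}.$$
Since $(n-2)(L_{k+1}-L_k)=2L_k$, we have for $k,j\geq1$
\begin{equation}\label{ties}
(n-2)L_k-2\sum_{l=1}^{k-1}L_l=n\qquad\text{and}\qquad(n-1)r_{k,j}=r_{k,j-1}.
\end{equation}
The scenario $S$ has $d$ single agents and $N$ couples. For $t\geq1$, a single agent has utility $1+\varepsilon_0t/m$ for $t$ goods. The two members of couple $k\in[N]$ have utilities $L_k-r_{k,2t-1}$ and $L_k-r_{k,2t}$. The first gain of each agent exceeds $1$, and its later gains are positive, non-increasing and less than $1$. So the utilities are concave. For $t\in[m]$, the values of single agents lie in $(1,1+1/n]$ and those of couple $k$ lie in $(L_k-1/n,L_k)$. These intervals are disjoint and appear in increasing order.

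{\bf Claim.} $\Psi(S)\geq n-d-\varepsilon_0$.

If only single agents receive goods, each of the other $n-d$ agents contributes more than $1$ to the deficit. Otherwise let $k$ be the last couple which receives a good. The largest utility is $L_k-r_{k,j}$ for some $j\geq1$, and the partner of the pivot has utility at most $L_k-r_{k,j-1}$. The single agents have total utility at most $d+\varepsilon_0$. By (\ref{ties}), the deficit is at least
$$(n-1)(L_k-r_{k,j})-(L_k-r_{k,j-1})-2\sum_{l=1}^{k-1}L_l-d-\varepsilon_0=n-d-\varepsilon_0.$$
This proves the claim.

For $k\in[N]$ and $j\in[m-n+1]$, put $r=r_{k,j}$ and obtain $S_{k,j}$ from $S$ by raising the single table entry $L_k-r$ to $L_k-r/2$. The two changed gains, with one neighbor on each side, are
$$(\rho^4-\rho^2)r,\quad(\rho^2-\tfrac12)r,\quad(\tfrac12-\rho^{-2})r,\quad(\rho^{-2}-\rho^{-4})r,$$
except that near the start of the table the list begins with the first gain of the agent. That gain still exceeds $1$ and all later gains are still less than $1$. As $\rho\geq2$, the displayed numbers are positive and decreasing. So $S_{k,j}$ has increasing concave utilities.

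In $S_{k,j}$, give $j+1$ goods to couple $k$ so that its members have utilities $L_k-r/2$ and $L_k-r_{k,j+1}$. Give one good to each member of an earlier couple. At least $d$ goods remain; give them to the single agents, at least one to each. The largest utility is $L_k-r_{k,j+1}$, so (\ref{ties}) gives
$$\Psi(S_{k,j})\leq n-d-\frac r2+2\sum_{l=1}^{k-1}\varepsilon_l<n-d-\varepsilon_0.$$
The last inequality holds because $r/2\geq2n\varepsilon_{k-1}$.

Thus $\Psi(S_{k,j})\neq\Psi(S)$, while the two scenarios differ in one table entry. On input $S$, a correct deterministic algorithm must evaluate each of these $N(m-n+1)$ distinct entries. A randomized algorithm must evaluate each of them with probability at least $1/3$.
\end{proof}

An optimal allocation determines $\Psi(S)$ after $n$ further evaluations. So, up to an additive $n$, the bounds also apply to algorithms which only output an allocation.

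Theorem \ref{lower} does not cover utilities given by short formulas. Our last result treats the simplest such case. Its proof passes through a mixing set problem. Eisenbrand and Rothvo{\ss} \cite{ER} proved that such problems are NP-hard in general. We need a particular objective, a plain sum of remainders, and we give a direct reduction.

\begin{thm}\label{hard}
Computing $\Psi(S)$ is NP-hard for one type of goods, equal entitlements and additive utilities $f_i(t)=v_it$, when $m$ and the positive integers $v_i$ are given in binary.
\end{thm}

\begin{proof}
We reduce from Subset Sum \cite{GJ}, with positive integers $c_1,\ldots,c_N$ and target $0\leq T\leq\sum_ic_i$. The number $P=1+(N+1)!\,(\prod_ic_i)(\sum_ic_i)$ exceeds $\sum_ic_i$ and is coprime to $(N+1)!$ and to every $c_i$.

For $i=N,\ldots,1$ we define $\delta_i\equiv c_i\pmod P$ and put $a_i=(i+1)\delta_i$ and $b_i=i\delta_i$. Start with $\delta_N=c_N$. For $i<N$, let $\delta_i$ be the least positive multiple of $a_{i+1}$ which is congruent to $c_i$ modulo $P$. It exists and is at most $Pa_{i+1}$, because $a_{i+1}$ is coprime to $P$. Finally put $a_{N+1}=P$ and $b_{N+1}=(-T)\bmod P$. The numbers $a_1,\ldots,a_{N+1}$ are distinct and $0\leq b_i<a_i$. Let $H=\sum_{i=1}^Nb_i$, and for integers $s\geq0$ let
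$$h(s)=s+\sum_{i=1}^{N+1}\big((s+b_i)\bmod a_i\big).$$

{\bf Claim.} If the Subset Sum instance is solvable, then $h(s)=H$ for some $s<2\delta_1$. Otherwise $h(s)\geq H+1$ for all $s$.

Put $e_0=s_0=s$ and $\delta_0=\infty$. For $i\in[N]$ let $e_i=e_{i-1}+((s+b_i)\bmod a_i)-b_i$. Let $s_i=s_{i-1}-\delta_i$ if $s_{i-1}\geq\delta_i$, and $s_i=s_{i-1}$ otherwise. Note that $\delta_{i-1}\geq3\delta_i$. Also $s\equiv s_{i-1}\pmod{a_i}$, since $a_i$ divides $\delta_1,\ldots,\delta_{i-1}$. We prove by induction that
\begin{equation}\label{excess}
e_i\geq(i+1)\min\{s_i,\delta_i\}.
\end{equation}
This is clear for $i=0$. If $s_{i-1}\geq3\delta_i$, then $e_i\geq3i\delta_i-b_i\geq(i+1)\delta_i$. If $s_{i-1}<\delta_i$, then $e_i-e_{i-1}=s_i$. If $\delta_i\leq s_{i-1}<3\delta_i$, then $e_i-e_{i-1}=s_i-i\delta_i$. In the last two cases
\begin{equation}\label{same}
e_i-(i+1)s_i=e_{i-1}-is_{i-1},
\end{equation}
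and the right side is non-negative because $s_{i-1}<\delta_{i-1}$. This proves (\ref{excess}).

Hence $e_N\geq0$. Equality forces $s_N=0$, which means that $s$ is a subset sum of $\delta_1,\ldots,\delta_N$. Conversely, if $s$ is such a sum, then $s_{i-1}$ is its part with indices at least $i$, and this is less than $2\delta_i$. Then (\ref{same}) holds for every $i$, and $e_N=0$. Now $h(s)=H+e_N+((s-T)\bmod P)$. So $h(s)\geq H$, with equality exactly when $s=\sum_{i\in I}\delta_i$ for a set $I\subseteq[N]$ with $\sum_{i\in I}c_i\equiv T\pmod P$. Since $P>\sum_ic_i$, this congruence is an equation. The claim follows.

We now build a scenario with $n=N+2$ agents. Below, $i$ and $j$ range over $[N+1]$. Put
$$M=2n\delta_1\prod_{i<j}|a_i-a_j|,\qquad v_i=Ma_i+1,\qquad v_n=1.$$
A prime dividing $v_i$ and $v_j$, $i\neq j$, would divide $M(a_i-a_j)$ and hence $M$, which is impossible. By the Chinese remainder theorem we can compute an integer $\lambda_0\geq M$ of polynomial length with $\lambda_0\equiv Mb_i\pmod{v_i}$ for all $i$. Put $z_i=\lfloor\lambda_0/v_i\rfloor$, so that $v_iz_i=\lambda_0-Mb_i$, and let $m=\lambda_0+\sum_iz_i$. The construction takes polynomial time.

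Write an allocation as $x_i=z_i+y_i$ and $x_n=\lambda_0-\sum_iy_i$. The utility of $A_i$ is $\lambda_0-Mb_i+v_iy_i$. If the largest utility is $\lambda_0+M\tau$, then
\begin{equation}\label{deficit}
\twd(x)=M\Big(\tau+\sum_i(\tau+b_i-a_iy_i)\Big).
\end{equation}
We have $\tau\geq0$, since either some $y_i\geq1$ or $x_n\geq\lambda_0$. Let $s=\lfloor\tau\rfloor$. Then $a_iy_i\leq s+b_i$. This is trivial for $y_i\leq0$, and otherwise it follows from $v_iy_i\leq M(\tau+b_i)$ and integrality. Thus (\ref{deficit}) gives $\twd(x)\geq Mh(s)$. For an unsolvable instance we obtain $\Psi(S)\geq M(H+1)$.

For a solvable instance, take $s<2\delta_1$ with $h(s)=H$ and put $y_i=\lfloor(s+b_i)/a_i\rfloor$. Then $0\leq y_i\leq s$, so $x_n\geq M-ns>0$ and $x$ is an allocation. Every utility is at most $\lambda_0+Ms+s$. By (\ref{deficit}), $\Psi(S)\leq MH+ns<M(H+1)$.
\end{proof}

\end{document}
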